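\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Baire}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\words}{\mathbf{2}^*}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\geqct}{\geq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\card}{\mathit{card}}
\newcommand{\ind}{\mathit{index}}
\newcommand{\Card}{\mathit{Card}}
\newcommand{\Ind}{\mathit{Index}}
\newcommand{\Ch}{\mathit{Church}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
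\newcommand{\Clk}{\mathit{Clk}}
\newcommand{\PR}{\mathit{PR}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Cov}{\mathit{Cov}}
\newcommand{\clk}{{\rm clk}}
\newcommand{\seg}{\!\upharpoonright\!}

\begin{document}
\title{Kolmogorov Complexity of Integers\\ Represented at Finite Types:\\
Periodicity under Determinacy\\ and Independence from ZFC above Type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff computed the Kolmogorov complexities that
arise when an integer is described by a Church iterator, by the cardinal
of an r.e.\ set, by the index of an r.e.\ equivalence relation, or by a
difference of two such descriptions. They obtained a strict five-term
hierarchy, from $K$ down to $K^{\emptyset''}$. We extend their theorem
to the Kleene--Kreisel functionals of every pure type $k$, an r.e.\ set
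being the domain of a partial computable map with values of type $k$.

In ZFC we identify the Church and index complexities at all types, and
the cardinal complexities at types 1 and 2. Church iterators always give
$K$, indexes at type $k\geq1$ give the max complexity of $\Sigma^1_k$,
and the five-term hierarchy fails at types 1 and 2. From type 3 on, we
compute the cardinal complexities in three settings. Under projective
determinacy the patterns of types 1 and 2 alternate. Under $V=L$ the
pattern of type 2 persists. In L\'evy's extension of $L$ collapsing
$\omega_1^L$, the five-term hierarchy returns. Hence, if ZFC is
consistent, then for each $k\geq3$ it does not decide whether cardinals
and indexes of type $k$ give the same complexity up to a constant.
\end{abstract}

\section{Introduction}

\begin{notation}
For $f,g:\N\to\N$, we write $f\leqct g$ when $f-g$ is bounded above,
$f\eqct g$ when $f-g$ is bounded, and $g\supct f$ when $f\leqct g$ but
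not $f\eqct g$. The set of binary words is $\words$. A \emph{real} is
an element of $\Baire=\N^\N$. All definability classes are lightface.
We work in ZFC, and PD stands for projective determinacy. Plain
Kolmogorov complexity is $K$, and $K^A$ is its version with oracle $A$.
Complexities defined on $\Z$ are always restricted to $\N$.
\end{notation}

\subsection{Kolmogorov complexity and representations at finite types}

Given an infinite set $X$, an integer $n$ can be represented by the
functional that iterates maps $X\to X$ exactly $n$ times, by a subset of
$X$ with $n$ elements, or by an equivalence relation with $n$ classes on
a subset of $X$. One can also take the difference of two represented
integers, which is indicated by $\Delta$. Once these objects are required
to be effective, each representation has a Kolmogorov complexity.

For $X=\N$, the main theorem of Ferbus-Zanda \& Grigorieff \cite{FG}
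gives $K_{\Ch}\eqct K_{\Delta\Ch}\eqct K$ and
$$K_{\card}\eqct K_{\max},\quad K_{\Delta\card}\eqct K^{\emptyset'},\quad
K_{\ind}\eqct K_{\max}^{\emptyset'},\quad
K_{\Delta\ind}\eqct K^{\emptyset''}.$$
Here $K_{\max}$ is the complexity of infinite computations
\cite{BDC,FGmax}. They deduce the \emph{five-term hierarchy}
$$K_{\Ch}\supct K_{\card}\supct K_{\Delta\card}\supct K_{\ind}
\supct K_{\Delta\ind},$$
which they read as a ranking by degree of abstraction. The first
direction proposed in their conclusion is the study of higher order
effectivizations. We know of no published version of the sequel
announced there.

We take for $X$ the set $C_k$ of Kleene--Kreisel functionals of pure
type $k$, so that $C_0=\N$ and $C_1=\Baire$. As for $\N$, an r.e.\ subset
of $C_k$ is the domain of a partial computable map $C_k\to C_k$. This
gives complexities $K_{\card,k}$, $K_{\ind,k}$, etc., and type $0$ is the
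case treated in \cite{FG}. The complexity $K_{\card,k}$ also has a very
concrete meaning: it measures the shortest program for a total
computable map $C_k\to C_k$ with exactly $n$ fixed points
(Rk.~\ref{rk:fix}).

The values we find are expressed by complexities attached to a
definability class $\Gamma$ (cf.\ \S\ref{s:systems}):
\begin{itemize}
\item $K^\Gamma$ uses decompressors whose graph is in $\Gamma$;
\item $K^\Gamma_{\max}$ uses decompressors $F$ for which the relation
$j<F(p)$ is in $\Gamma$;
\item $K^\Gamma_{\clk}$ uses \emph{clocked oracle computations}: the
output is computed from an initial segment of a complete $\Gamma$ set,
and the length of that segment is given by a decompressor of the
previous kind.
\end{itemize}
For $k\geq3$ we consider two set theoretical hypotheses besides PD.
\begin{itemize}
\item[$(L_k)$] There is a real $a$ such that $\{a\}$ is $\Pi^1_{k-1}$
and every real is in $L[a]$.
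\item[$(H_k)$] The set of constructible reals is countable and contains
every $\Delta^1_k$ real.
\end{itemize}
The first follows from $V=L$. The second holds in L\'evy's extension of
$L$ collapsing $\omega_1^L$. Let $\Lambda_3$ be the class of relations on
integers that are $\Sigma^1_3$ in the sense of $L$, and let
$\Lambda_k=\Pi^1_{k-1}$ for $k\geq4$. We distinguish three cases.
\begin{description}
\item[Case A.] $k=1$; or $k$ is odd and PD holds.
\item[Case B.] $k=2$; or $k\geq4$ is even and PD holds; or $k\geq3$ and
$(L_k)$ holds.
\item[Case C.] $k\geq3$ and $(H_k)$ holds.
\end{description}

\begin{theorem}[Main result]\label{thm:main}
For every $k\geq1$,
$$K_{\Ch,k}\eqct K_{\Delta\Ch,k}\eqct K,\qquad
K_{\ind,k}\eqct K_{\max}^{\Sigma^1_k},\qquad
K_{\Delta\ind,k}\eqct K_{\clk}^{\Sigma^1_k}.$$
In Cases A, B and C, the cardinal complexities are as follows, up to a
constant:
$$\renewcommand{\arraystretch}{1.5}
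\begin{array}{l|ccc}
&\mbox{Case A}&\mbox{Case B}&\mbox{Case C}\\ \hline
K_{\card,k}&K^{\Pi^1_k}&K_{\max}^{\Sigma^1_k}&K_{\max}^{\Lambda_k}\\
K_{\Delta\card,k}&K^{\Pi^1_k}&K_{\clk}^{\Sigma^1_k}&K_{\clk}^{\Lambda_k}
\end{array}$$
\end{theorem}

The three cases order the representations in three different ways.

\begin{theorem}\label{thm:hier}
The following patterns hold in Cases A, B and C respectively:
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{ll}
{\rm (A)}&K_{\Ch,k}\supct K_{\card,k}\eqct K_{\Delta\card,k}
\supct K_{\ind,k}\supct K_{\Delta\ind,k},\\
{\rm (B)}&K_{\Ch,k}\supct K_{\card,k}\eqct K_{\ind,k}
\supct K_{\Delta\card,k}\eqct K_{\Delta\ind,k},\\
{\rm (C)}&K_{\Ch,k}\supct K_{\card,k}\supct K_{\Delta\card,k}
\supct K_{\ind,k}\supct K_{\Delta\ind,k}.
\end{array}$$
\end{theorem}

Thus types 0, 1 and 2 have, provably in ZFC, the patterns (C), (A) and
(B). At type 1, taking differences of cardinals gains nothing. At type 2,
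indexes gain nothing over cardinals. Under PD these two behaviours
alternate forever. The next theorem shows that some hypothesis beyond ZFC
is needed from type 3 on.

\begin{theorem}\label{thm:indep}
\begin{enumerate}
\item Under PD, and also under $V=L$, the Church, cardinal and index
complexities of all types, with their $\Delta$ versions, are linearly
preordered by $\leqct$.
\item In L\'evy's extension of $L$, for every $k\geq3$, pattern {\rm(C)}
holds at type $k$, and $K_{\ind,k}$ and $K_{\card,k+1}$ are incomparable.
\item For each $n\geq3$, some generic extension of $L$ satisfies the
five-term hierarchy at the types $0,3,4,\dots,n$ and at no other type.
\item If ZFC is consistent and $k\geq3$, then the statement
$K_{\card,k}\eqct K_{\ind,k}$ is independent of ZFC, and each of
$K_{\Delta\card,k}\supct K_{\ind,k}$ and
$K_{\ind,k}\supct K_{\Delta\card,k}$ is consistent with ZFC.
\end{enumerate}
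\end{theorem}

\subsection{The underlying families of functions}

As at type 0, the equalities between complexities come from results
about whole families of decompressors. Let $\Card_k$ and $\Ind_k$ be the
families given by cardinals and indexes at type $k$. Let $\PR^\Gamma$,
$\Max^\Gamma$ and $\Clk^\Gamma$ be those defining $K^\Gamma$,
$K^\Gamma_{\max}$ and $K^\Gamma_{\clk}$.

\begin{theorem}\label{thm:families}
For $k\geq1$, we have $\Ind_k=\Max^{\Sigma^1_k}$ and
$\Delta\Ind_k=\Clk^{\Sigma^1_k}$. In Case A, $\Card_k=\PR^{\Pi^1_k}$. In
Case B, $\Card_k=\Max^{\Sigma^1_k}$. In Case C,
$\Max^{\Lambda_k}\subseteq\Card_k$, and every member of $\Card_k$ has an
extension in $\Max^{\Lambda_k}$.
\end{theorem}

The proofs rest on classical tools. The link between continuous
functionals and the analytical hierarchy is due to Kreisel
\cite{Kreisel}. Case A uses Moschovakis' periodicity theorems. Its key
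step, Lemma~\ref{l:cert}, is a uniform version, for integer arguments, of
his theorem that under PD the $\Delta^1_k$ sets, for odd $k$, are
injective images of $\Pi^1_{k-1}$ sets \cite[\S6E]{Mos}. The models for
Case C are those of L\'evy \cite{Levy} and Kanovei \& Lyubetsky
\cite{KL}. Quantification over enumerations of the constructible reals
is a known device, used in L\'evy's model by Aguilera \& Switzer
\cite{AS}, for instance. Hjorth \& Nies \cite{HN} studied the
prefix-free form of $K^{\Pi^1_1}$. The recursive counterpart of point 1
of Prop.~\ref{p:compare} is in \cite{FGmax}.

\subsection{Road map}

\S\ref{s:systems} defines and compares the complexities attached to a
class $\Gamma$. \S\ref{s:types} sets up the effectivizations and
determines the syntactical complexity of r.e.\ sets of type $k$.
\S\ref{s:card}, \S\ref{s:index} and \S\ref{s:church} treat cardinals,
indexes and iterators, and together prove Thms.~\ref{thm:main} and
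\ref{thm:families}. \S\ref{s:hier} proves Thms.~\ref{thm:hier} and
\ref{thm:indep}.

\section{Self-enumerated systems attached to a definability class}
\label{s:systems}

\subsection{Self-enumerated systems}

We recall the framework of \cite[\S2--4]{FG}. Fix a recursive injection
$c:\words\times\words\to\words$ with $|c(e,p)|=|p|+2|e|+1$.

\begin{definition}
Let $\mathcal F$ be a family of partial functions $\words\to D$, where
$D$ is $\N$ or $\Z$. It is \emph{self-enumerated} if
\begin{enumerate}
\item[i.] the ranges of its members cover $D$;
\item[ii.] it is closed under composition on the right with total
recursive maps;
\item[iii.] it has a \emph{universal} member $U$, meaning that each
$F\in\mathcal F$ is $p\mapsto U(c(e,p))$ for some $e$.
\end{enumerate}
Its complexity is $K_{\mathcal F}(n)=\min\{|p|:U(p)=n\}$. The family
$\Delta\mathcal F$ consists of the differences $F-G$ with
$F,G\in\mathcal F$, defined where both $F$ and $G$ are.
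\end{definition}

If an $\N$-valued family $\mathcal F$ is self-enumerated, so is
$\Delta\mathcal F$ \cite[\S4]{FG}. The following is immediate from iii.

\begin{fact}\label{f:ext}
Let $\mathcal F,\mathcal G$ be self-enumerated. For $F\in\mathcal F$, we
have $K_{\mathcal F}(F(p))\leq|p|+O(1)$. Hence, if each member of
$\mathcal F$ has an extension in $\mathcal G$, then
$K_{\mathcal G}\leqct K_{\mathcal F}$ and
$K_{\Delta\mathcal G}\leqct K_{\Delta\mathcal F}$. If $\mathcal F$
contains the zero function, then
$K_{\Delta\mathcal F}\leqct K_{\mathcal F}$.
\end{fact}

When an integer $m$ serves as a program, we identify it with the $m$-th
binary word, which has length $O(\log m)$.

\subsection{The families $\Max^\Gamma$, $\Min^\Gamma$ and $\PR^\Gamma$}

\begin{definition}
A class $\Gamma$ of relations on integers and words is \emph{standard}
if it contains the recursive relations, has universal relations, and is
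closed under recursive substitution, $\wedge$, $\vee$ and both number
quantifiers. We fix a set $S_\Gamma\subseteq\N$ in $\Gamma$ to which
every relation in $\Gamma$ is one-one reducible.
\end{definition}

The classes $\Sigma^1_k$ and $\Pi^1_k$ for $k\geq1$, and $\Lambda_3$,
are standard. If $\Gamma$ is standard, so is the class $\check\Gamma$ of
complements.

\begin{definition}
For a partial function $F:\words\to\N$, write $F(p)=\infty$ when $F(p)$
is undefined. With $j$ ranging over $\N$, let
\begin{align*}
\Max^\Gamma&=\{F:\mbox{the relation }j<F(p)\mbox{ is in }\Gamma\},\\
\Min^\Gamma&=\{F:\mbox{the relation }F(p)\leq j\mbox{ is in }\Gamma\},\\
\PR^\Gamma&=\{F:\mbox{the relation }F(p)=j\mbox{ is in }\Gamma\}.
\end{align*}
\end{definition}

Thus $\Min^\Gamma=\Max^{\check\Gamma}$. If $\Gamma$ is standard and $R$
is a universal $\Gamma$ relation, then
$U(c(e,p))=\sup\{j+1:R(e,p,j)\}$, with $\sup\emptyset=0$ and $U=0$
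outside the range of $c$, is universal for $\Max^\Gamma$. So
$\Max^\Gamma$ and $\Min^\Gamma$ are self-enumerated. Their complexities
are $K^\Gamma_{\max}$ and $K^\Gamma_{\min}$. We write $K^\Gamma$ for the
complexity of $\PR^\Gamma$ when that family is self-enumerated.

Note that $\PR^\Gamma\subseteq\Min^\Gamma$. Also, a member of
$\PR^\Gamma$, extended by $0$ outside its domain, belongs to
$\Max^\Gamma$.

\subsection{The $\Delta$ operation and clocked oracles}

\begin{definition}
$\Clk^\Gamma$ is the family of functions
$p\mapsto\varphi(p,S_\Gamma\seg G(p))$, where $G\in\Max^\Gamma$ and
$\varphi:\words\times\words\to\Z$ is total recursive. Here
$S_\Gamma\seg n$ is the word formed by the first $n$ bits of $S_\Gamma$,
and the function has the same domain as $G$.
\end{definition}

\begin{proposition}\label{p:clk}
If $\Gamma$ is standard, then $\Delta\Max^\Gamma=\Clk^\Gamma$. In
particular $\Clk^\Gamma$ is self-enumerated. We denote its complexity by
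$K^\Gamma_{\clk}$.
\end{proposition}

\begin{proof}
\emph{Inclusion $\subseteq$.} Let $F_0,F_1\in\Max^\Gamma$. Take a
recursive injection $r$ such that $j<F_i(p)$ if and only if
$r(i,p,j)\in S_\Gamma$. Put
$$G(p)=\sup\{r(i,p,j)+1:i\in\{0,1\},\ j\leq F_i(p)\}.$$
Then $G\in\Max^\Gamma$, and $G(p)$ is finite exactly when $F_0(p)$ and
$F_1(p)$ are. Let $\varphi(p,\sigma)=j_0-j_1$, where $j_i$ is least such
that $r(i,p,j_i)$ is not the position of a $1$ in $\sigma$. This function
is total recursive, and
$\varphi(p,S_\Gamma\seg G(p))=F_0(p)-F_1(p)$.

\emph{Inclusion $\supseteq$.} Let $\varphi$ and $G$ be given. Write
$\sigma\preceq\tau$ if $|\sigma|\leq|\tau|$ and every position of a $1$
in $\sigma$ is the position of a $1$ in $\tau$. This is a partial order
in which each word has finitely many predecessors. Put
$$f_\pm(p,\tau)=\max(0,\pm\varphi(p,\tau))
+\sum_{\sigma\prec\tau}\bigl(1+|\varphi(p,\sigma)|\bigr).$$
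Both functions are recursive, $\preceq$-increasing in $\tau$ and at
least $|\tau|$. Their difference is $\varphi$.

Let $B_p$ be the set of words $\tau$ with $|\tau|\leq G(p)$ all of whose
$1$'s are at positions in $S_\Gamma$. The relation $\tau\in B_p$ is in
$\Gamma$, so $F_\pm(p)=\sup_{\tau\in B_p}f_\pm(p,\tau)$ defines two
members of $\Max^\Gamma$. If $G(p)$ is finite, then $B_p$ has greatest
element $S_\Gamma\seg G(p)$, and
$F_+(p)-F_-(p)=\varphi(p,S_\Gamma\seg G(p))$. Otherwise $B_p$ contains
arbitrarily long words, and $F_\pm(p)=\infty$.
\end{proof}

\subsection{Comparison of the complexities}

\begin{proposition}\label{p:compare}
Let $\Gamma$ be standard.
\begin{enumerate}
\item $K^\Gamma_{\max}$ and $K^\Gamma_{\min}$ are incomparable for
$\leqct$.
\item $K^\Gamma_{\max}\supct K^\Gamma_{\clk}\supct K^{S_\Gamma}$.
\item If $K^\Gamma$ is defined, then $K^\Gamma\supct K^\Gamma_{\min}$.
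\item If $k\geq1$ and $A\subseteq\N$ is $\Delta^1_k$, then
$K^A\supct K^{\Sigma^1_k}_{\max}$. Also $K^A\supct K^{\Pi^1_k}$ when the
latter is defined.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $U$ be universal for $\Max^\Gamma$. Let $N_m$ be the number of
words of length at most $m$, and $a_m(j)$ the number of these words with
$U(p)\leq j$. Let $h(m)$ be the least $j$ such that $a_m(j)\leq j$. Then
$h(m)\leq N_m$.

The condition $a_m(j)\leq j$ says that at least $N_m-j$ of these words
satisfy $j<U(p)$. It is therefore in $\Gamma$, and $h\in\Min^\Gamma$.
Hence $K^\Gamma_{\min}(h(m))=O(\log m)$.

If $h(m)=0$, then $a_m(0)=0$. If $h(m)=j>0$, then
$j\leq a_m(j-1)\leq a_m(j)\leq j$. In both cases no word of length at
most $m$ has $U$-value $h(m)$, so $K^\Gamma_{\max}(h(m))>m$. Thus
$K^\Gamma_{\max}\leqct K^\Gamma_{\min}$ fails. The same argument for
$\check\Gamma$ refutes the opposite inequality.

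2. Fact~\ref{f:ext} gives $K^\Gamma_{\clk}\leqct K^\Gamma_{\max}$. The
functions $m\mapsto N_m$ and $m\mapsto N_m-h(m)$ are in $\Max^\Gamma$.
So $K^\Gamma_{\clk}(h(m))=O(\log m)$, and the inequality is strict.

Each $F\in\Max^\Gamma$ is partial $S_\Gamma$-recursive. Its domain is
$S_\Gamma$-recursive, because $\forall j\ j<F(p)$ is a $\Gamma$
condition. The same is then true of the members of $\Delta\Max^\Gamma$.
It follows that $K^{S_\Gamma}\leqct K^\Gamma_{\clk}$ and that
$K^\Gamma_{\clk}$ is $S_\Gamma$-recursive. The least $n$ with
$K^\Gamma_{\clk}(n)\geq m$ therefore has $K^{S_\Gamma}(n)=O(\log m)$.

3. By Fact~\ref{f:ext}, both $K^\Gamma_{\min}$ and $K^\Gamma_{\max}$ are
$\leqct K^\Gamma$. If $K^\Gamma\leqct K^\Gamma_{\min}$ held, it would
contradict point 1.

4. We have $K^A\supct K^{A'}$ \cite[\S6]{FG}. Partial $A'$-recursive
functions have $\Delta^1_k$ graphs. So they lie in $\PR^{\Pi^1_k}$ and
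have extensions in $\Max^{\Sigma^1_k}$. Apply Fact~\ref{f:ext}.
\end{proof}

At type 0, differences of max functions give all partial
$\emptyset'$-recursive functions \cite[\S6]{FG}. Point 2 shows that the
analogue fails for $\Sigma^1_k$, even at the level of complexities: the
clock cannot be removed.

\section{Effectivizations at finite types}\label{s:types}

\subsection{Continuous functionals}

We use the domain theoretic presentation \cite{Ershov,Berger} of the
functionals of Kleene \cite{Kleene} and Kreisel \cite{Kreisel}. Let
$D_0=\N_\bot$ be the flat domain, and let $D_{k+1}=[D_k\to\N_\bot]$ be
the domain of Scott continuous maps. Order and consistency of finite
elements are decidable in these domains, and in their products and
function spaces. An element is \emph{computable} if the set of finite
elements below it is r.e.

The \emph{total} elements are given by $T_0=\N$ and
$T_{k+1}=\{x\in D_{k+1}:x(T_k)\subseteq\N\}$. For $x,y\in T_{k+1}$, let
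$x\sim y$ mean that $x$ and $y$ agree on $T_k$. On $T_0$, let $\sim$ be
equality. Then $C_k=T_k/{\sim}$, and $[x]$ is the class of $x$. A real is
identified with the element of $T_1$ that extends it and maps $\bot$ to
$\bot$. We write $0_k$ for the constant zero of type $k$.

\begin{fact}[Density theorem \cite{Kleene,Kreisel,Berger}]
For each $k$ there is a computable sequence $(d^k_j)_{j\in\N}$ in $T_k$
such that every finite element of $D_k$ is below some $d^k_j$.
\end{fact}

Any element above a total $x$ is total and equivalent to $x$. Moreover,
if $x\sim y$ in $T_{k+1}$ and $x(z),y(z)$ are both defined, then they are
equal. Indeed, both values are already taken at a finite element below
$z$, hence at some $d^k_j$. So the pointwise supremum of a class exists
and belongs to that class. It is the greatest element of the class, and
the only one that is maximal in the domain.

For $k\geq1$ we define computable maps $i:D_1\to D_k$ and $r:D_k\to D_1$,
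with $r(x)(\bot)=\bot$. If $k=1$, let $i(\alpha)=\alpha$ and
$r(x)(n)=x(n)$. If $k\geq2$, let
$$i(\alpha)=\lambda z.\,\alpha(z(0_{k-2})),\qquad r(x)(n)=x(\lambda u.\,n).$$
Then $i$ sends reals into $T_k$. The map $r$ sends $T_k$ to the reals and
is constant on classes. Finally $r(i(\alpha))=\alpha$ for every real
$\alpha$. We also fix a recursive bijective pairing of integers, with
projections $\pi_0,\pi_1$.

\subsection{R.e.\ sets of type $k$}

\begin{definition}
Let $l\in\{1,2\}$. A computable $\Phi:D_k^l\to D_k$ computes a partial map
$C_k^l\to C_k$ with domain
$$W_\Phi=\{([x_1],\dots,[x_l]):x_1,\dots,x_l\in T_k\mbox{ and }
\Phi(x_1,\dots,x_l)\in T_k\}.$$
Such sets are called \emph{r.e.} A \emph{computable family}
$(\Phi_p)_{p\in\words}$ is one that is computable uniformly in $p$.
\end{definition}

The value $[\Phi(x_1,\dots,x_l)]$ does not depend on which witnesses are
used, by monotonicity and the existence of greatest representatives. For
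$k=0$ we get the usual r.e.\ sets.

\subsection{Syntactical complexity of r.e.\ sets}

Put $\PP_1=\Pi^0_2$ and $\PP_k=\Pi^1_{k-1}$ for $k\geq2$. These are
classes of relations on integers, words and reals. Each $\PP_k$ contains
$\Pi^0_2$, has universal relations, and is closed under $\wedge$, $\vee$
and universal number quantification. We have
$\PP_k\subseteq\Delta^1_k$, and the $\Sigma^1_k$ relations are the
projections of $\PP_k$ relations along a real. Tuples of integers and
reals are coded injectively as reals in the usual way, and $(\alpha)_j$
is the $j$-th real coded by $\alpha$.

The next lemma is Kreisel's representation theorem \cite{Kreisel}; see
also \cite{Normann}. We include its short proof.

\begin{lemma}\label{l:kreisel}
Let $k\geq1$ and $P\in\PP_k$. There is a computable $R$ with values in
$\N_\bot$, defined on all total arguments, such that
$$P(a)\iff\forall z\in T_{k-1}\ \exists n\ R(a,z,n)=0.$$
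\end{lemma}

\begin{proof}
For $k=1,2$ these are the usual normal forms. Let $k\geq2$ and
$P\in\PP_{k+1}$. Write $P(a)\iff\forall\beta\,\neg Q(a,\beta)$ with
$Q\in\PP_k$, and let $R$ represent $Q$. With $d_j=d^{k-1}_j$, we have
$$Q(a,\beta)\iff\exists x\in T_k\ \forall j\ R(a,\beta,d_j,x(d_j))=0.$$
From left to right, take $x(z)=\mu n\,[R(a,\beta,z,n)=0]$. From right to
left, continuity and density give $R(a,\beta,z,x(z))=0$ for every total
$z$. Therefore $P(a)$ holds if and only if
$$\forall\beta\ \forall x\in T_k\ \exists j\ R(a,\beta,d_j,x(d_j))\neq0.$$
The two universal quantifiers merge into one. Indeed, as $y$ ranges over
$T_k$, the pair $(r(\pi_0\circ y),[\pi_1\circ y])$ ranges over
$\Baire\times C_k$.
\end{proof}

\begin{proposition}[Transfer]\label{p:transfer}
Let $k\geq1$ and $l\in\{1,2\}$. There are injections
$\kappa:C_k\to\Baire$ and $\iota:\Baire\to C_k$, acting coordinatewise on
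pairs, with the following properties.
\begin{enumerate}
\item For every computable family $(\Phi_p)$, there is a $\PP_k$ relation
$P\subseteq\words\times\Baire^l$ whose sections are
$P_p=\kappa(W_{\Phi_p})$.
\item For every $\PP_k$ relation $P\subseteq\words\times\Baire^l$, there
is a computable family $(\Phi_p)$ with $W_{\Phi_p}=\iota(P_p)$ for all
$p$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Code an element of $D_k$ by the characteristic function of the set of
finite elements below it. Being a code is a $\Pi^0_2$ property. So is
coding a maximal element: $x$ is maximal exactly when every finite
element is below $x$ or is inconsistent with a finite element below $x$.

The relations $x(z)\neq\bot$ and $\Phi_p(\bar x)(z)\neq\bot$ are
$\Sigma^0_1$ in the codes. Totality of $x$ reads
$\forall z\,(z\in T_{k-1}\to x(z)\neq\bot)$. By induction on $k$, it is
$\PP_k$ in the code of $x$. For the same reason, $\Phi_p(\bar x)\in T_k$
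is $\PP_k$ in $p$ and the codes of $\bar x$.

Let $\kappa(\xi)$ be the code of the greatest element of the class $\xi$.
By monotonicity, $\kappa(W_{\Phi_p})$ is the set of tuples of codes of
maximal total elements $\bar x$ with $\Phi_p(\bar x)\in T_k$. This is a
$\PP_k$ condition.

2. Let $\iota(\alpha)=[i(\alpha)]$, and let $R$ represent $P$ as in
Lemma~\ref{l:kreisel}. Set $\Phi_p(x_1,\dots,x_l)(z)=0$ if both of the
following hold, and $\bot$ otherwise:
\begin{itemize}
\item for each $t\leq l$, the values $x_t(z)$ and $i(r(x_t))(z)$ are
defined and equal;
\item $R(p,r(x_1),\dots,r(x_l),z,n)=0$ for some $n$.
\end{itemize}
This is a computable family. For total $x_1,\dots,x_l$, the value
$\Phi_p(\bar x)$ is total exactly when $x_t\sim i(r(x_t))$ for each $t$
and $P(p,r(x_1),\dots,r(x_l))$ holds. Hence $W_{\Phi_p}=\iota(P_p)$.
\end{proof}

\section{Cardinal representations at type $k$}\label{s:card}

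\subsection{The cardinal system}

\begin{definition}
$\Card_k$ is the family of functions $p\mapsto\card(W_{\Phi_p})$, where
$(\Phi_p)$ is a computable family of maps $D_k\to D_k$. The value is
undefined when the set is infinite.
\end{definition}

Let $k\geq1$. By Prop.~\ref{p:transfer},
\begin{equation}\label{eq:card}
\Card_k=\{p\mapsto\card(P_p):P\subseteq\words\times\Baire,\ P\in\PP_k\}.
\end{equation}
Since $\PP_k$ has universal relations, $\Card_k$ is self-enumerated. The
complexities of $\Card_k$ and $\Delta\Card_k$ are $K_{\card,k}$ and
$K_{\Delta\card,k}$.

For $P\in\PP_k$, let $P^\#(p,n,\alpha)$ say that
$(\alpha)_0,\dots,(\alpha)_{n-1}$ are distinct members of $P_p$. This
relation is $\PP_k$, and $\card(P_p)\geq n$ if and only if
$\exists\alpha\,P^\#(p,n,\alpha)$. Hence
\begin{equation}\label{eq:incl}
\Card_k\subseteq\Max^{\Sigma^1_k}.
\end{equation}

\begin{fact}\label{f:isolated}
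If $P\in\PP_k$ and $P_p$ is finite, then all members of $P_p$ are
$\Delta^1_k$.
\end{fact}

Indeed, a member $\alpha$ is the only element of $P_p$ extending some
finite sequence $s$. So $\alpha(n)=v$ holds if and only if some, or
equivalently every, $\beta\in P_p$ extending $s$ has $\beta(n)=v$.

\begin{remark}\label{rk:fix}
For $k\geq1$, $\Card_k$ is also the family of functions giving the number
of fixed points of $f_p$ in $C_k$, where $(f_p)$ is a computable family
with $f_p(T_k)\subseteq T_k$.

The fixed points form an r.e.\ set: let $\Phi_p(x)(z)=0$ when $f_p(x)(z)$
and $x(z)$ are defined and equal. Conversely, let $R$ represent
$P\in\PP_k$, and write $y_t=\pi_t\circ y$. Test whether
$y_0(z)=i(r(y_0))(z)$ and $y_1(z)$ is the least $n$ with
$R(p,r(y_0),z,n)=0$. This test terminates on total arguments. Let
$f_p(y)(z)$ be $y(z)$ if it succeeds and $y(z)+1$ if it fails. Then
$[y]\mapsto r(y_0)$ is a bijection from the fixed points of $f_p$ onto
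$P_p$.
\end{remark}

\subsection{Characterization of the cardinal system in Case A}

In this subsection $k$ is odd and $\Gamma=\Pi^1_k$. We assume PD if
$k\geq3$, and we put $\Sigma^1_0=\Sigma^0_1$. We use three results from
\cite[\S4B, \S6B, \S6E]{Mos}. For $k=1$ they are theorems of ZFC. For
$k\geq3$ they follow from the first and third periodicity theorems.
\begin{enumerate}
\item[(a)] Every $\Gamma$ relation on integers is uniformized by a
partial function with graph in $\Gamma$.
\item[(b)] Any two $\Sigma^1_{k-1}$ sets $X_0,X_1$ have disjoint
$\Sigma^1_{k-1}$ subsets $Y_0\subseteq X_0$ and $Y_1\subseteq X_1$ with
$Y_0\cup Y_1=X_0\cup X_1$.
\item[(c)] In an infinite game on integers, a player who has a winning
strategy and whose winning set is $\Sigma^1_{k-1}$ has a $\Delta^1_k$
winning strategy.
\end{enumerate}
Uniformizing a universal relation, we get a partial function
$(b,j)\mapsto V_b(j)$ with graph in $\Gamma$ that enumerates all partial
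functions $\N\to\N$ with graph in $\Gamma$. So $\PR^\Gamma$ is
self-enumerated. The total functions $V_b$ are exactly the $\Delta^1_k$
reals.

If $Q(a,\alpha)$ is in $\Gamma$, then
\begin{equation}\label{eq:subst}
\mbox{``$V_b$ is total and $Q(a,V_b)$'' is a $\Gamma$ relation of $(a,b)$.}
\end{equation}
Indeed, it is the conjunction of $\forall j\,\exists v\ V_b(j)=v$ with
$$\forall\alpha\,\bigl[Q(a,\alpha)\vee
\exists j\,\exists v\,(V_b(j)=v\wedge\alpha(j)\neq v)\bigr].$$

Let $u(\langle b,j\rangle)=\min(1,V_b(j))$. This partial function has its
graph in $\Gamma$. Every $\{0,1\}$-valued partial function of integers
and words with graph in $\Gamma$ is $u\circ s$ for some total recursive
$s$.

To count with the values of $u$, we need a \emph{unique} certificate for
each of them. A winning strategy will certify one value. Its bits can be
chosen to be values of $u$ again, and we certify all these values at
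once. Let $\N^*$ be the set of finite sequences of integers, with empty
sequence $\varepsilon$. We regard maps $\N^*\to\{0,1\}$ as reals.

\begin{lemma}\label{l:cert}
There is a $\PP_k$ relation $Q$ such that, for each $e$ in the domain of
$u$, exactly one $w:\N^*\to\{0,1\}$ satisfies $Q(e,w)$. For this $w$ we
have $w(\varepsilon)=u(e)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a game for each $e$.} For $\nu\in\{0,1\}$, choose
$B_\nu\in\Sigma^1_{k-1}$ such that $u(e)=\nu$ if and only if
$\forall\alpha\,B_\nu(e,\alpha)$. Let
$$X_\nu=\{(e,\alpha_0,\alpha_1):B_\nu(e,\alpha_{1-\nu})\},$$
and take $Y_0,Y_1$ as in (b). In the game with parameter $e$, players $0$
and $1$ move alternately and produce reals $\alpha_0$ and $\alpha_1$.
Player $\nu$ wins if $(e,\alpha_0,\alpha_1)\in Y_\nu$.

Suppose $u(e)=\nu$. Every play lies in $X_\nu$, so every play is won by
exactly one player. Since $u(e)\neq1-\nu$, some real $\alpha$ falsifies
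$B_{1-\nu}(e,\alpha)$. By playing this real, player $\nu$ keeps the play
out of $X_{1-\nu}$, and so wins.

Code a strategy by the characteristic function of its graph. Let
$\Win(e,\nu,\sigma)$ say that $\sigma$ codes a strategy for player $\nu$
and that no play following it lies in $Y_{1-\nu}$. For $k\geq3$ this
relation is $\Pi^1_{k-1}$. For $k=1$, the set $Y_{1-\nu}$ is generated by
an r.e.\ set of finite positions, and it is enough to say that none of
them follows $\sigma$. So $\Win\in\PP_k$ in both cases. For $e$ in the
domain of $u$, we have shown that
\begin{equation}\label{eq:win}
\exists\sigma\,\Win(e,\nu,\sigma)\iff\nu=u(e).
\end{equation}

\emph{Step 2: strategies made of values of $u$.} By \eqref{eq:subst}, the
relation ``$u(e)$ is defined, $V_b$ is total and $\Win(e,u(e),V_b)$'' is
in $\Gamma$. By (c), it has a solution $b$ for every $e$ in the domain of
$u$. Use (a) to select one, $b(e)$. The partial function
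$(e,j)\mapsto V_{b(e)}(j)$ is $\{0,1\}$-valued and has its graph in
$\Gamma$. So it equals $u\circ s$ with $s$ total recursive. Thus, for $e$
in the domain of $u$, all the $s(e,j)$ are in that domain, and
\begin{equation}\label{eq:strat}
\Win\bigl(e,\,u(e),\,\lambda j.\,u(s(e,j))\bigr).
\end{equation}

\emph{Step 3: the certificate.} Define $e_t$ for $t\in\N^*$ by
$e_\varepsilon=e$ and $e_{tj}=s(e_t,j)$. Put
$$Q(e,w)\iff\forall t\in\N^*\ \
\Win\bigl(e_t,\,w(t),\,\lambda j.\,w(tj)\bigr).$$
This relation is $\PP_k$. Let $e$ be in the domain of $u$. By induction
on the length of $t$, so is every $e_t$. By \eqref{eq:strat}, the map
$t\mapsto u(e_t)$ is a solution of $Q(e,w)$. By \eqref{eq:win}, every
solution satisfies $w(t)=u(e_t)$ for all $t$.
\end{proof}

\begin{theorem}\label{thm:A}
In Case A, $\Card_k=\PR^{\Pi^1_k}$ and
$K_{\card,k}\eqct K_{\Delta\card,k}\eqct K^{\Pi^1_k}$.
\end{theorem}

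\begin{proof}
\emph{Inclusion $\subseteq$.} Let $P\in\PP_k$. By Fact~\ref{f:isolated},
$\card(P_p)=n$ if and only if
$$\forall\alpha\,\neg P^\#(p,n+1,\alpha)\ \wedge\
\exists b\,\bigl(V_b\mbox{ is total}\wedge P^\#(p,n,V_b)\bigr).$$
By \eqref{eq:subst}, this relation is in $\Gamma$.

\emph{Inclusion $\supseteq$.} Let $F\in\PR^\Gamma$. Choose a total
recursive $g$ such that, whenever $F(p)$ is defined, $u(g(p,j))$ is $1$
for $j<F(p)$ and $0$ for $j\geq F(p)$. Choose $M\in\PP_k$ such that
$F(p)$ is undefined if and only if $\exists\alpha\,M(p,\alpha)$. Put
$$P_p=\{\langle0,j,w\rangle:Q(g(p,j),w)\wedge w(\varepsilon)=1\}\ \cup\
\{\langle1,j,\alpha\rangle:j\in\N\wedge M(p,\alpha)\}.$$
Then $P\in\PP_k$. If $F(p)$ is undefined, the second set is infinite. If
$F(p)$ is defined, the second set is empty. By Lemma~\ref{l:cert}, the
first set then has one element for each $j<F(p)$ and no others. So
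$F\in\Card_k$ by \eqref{eq:card}.

Finally, the difference of two members of $\PR^\Gamma$, restricted to the
arguments where it is nonnegative, is in $\PR^\Gamma$. Fact~\ref{f:ext}
now gives $K_{\Delta\card,k}\eqct K^\Gamma$.
\end{proof}

\subsection{Characterization of the cardinal system in Case B}

Call $A$ a \emph{one-one projection} of $P$ if
$A(x)\iff\exists\alpha\,P(x,\alpha)$ and each $x$ has at most one such
$\alpha$. The Kond\^o--Addison theorem says that $\Pi^1_1$ relations have
$\Pi^1_1$ uniformizations, also relative to a real. Under PD the same
holds for $\Pi^1_m$ for every odd $m$ \cite[\S4E, \S6C]{Mos}.

\begin{lemma}\label{l:unique}
In Case B, every $\Sigma^1_k$ relation is a one-one projection of a
$\PP_k$ relation.
\end{lemma}

\begin{proof}
If $k=2$, or if $k$ is even and PD holds, this follows from
uniformization for $\Pi^1_{k-1}$.

Assume $(L_k)$, with witness $a$. By the theorem of G\"odel and Addison
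\cite[\S8F]{Mos}, relativized to $a$, the reals have a well-ordering
$<_a$ with countable proper initial segments, such that the relation
$$I(z,y)\iff\{(z)_j:j\in\N\}=\{y':y'\leq_ay\}$$
is $\Sigma^1_2(a)$. We show by induction on $m\geq2$ that every
$\Sigma^1_m(a)$ relation, with real arguments allowed, is a one-one
projection of a $\Pi^1_{m-1}(a)$ relation.

For $m=2$ this is the Kond\^o--Addison theorem. Now let
$A(x)\iff\exists y\,P(x,y)$ with $P\in\Pi^1_m(a)$. The statement that no
$y'<_ay$ satisfies $P(x,y')$ is equivalent to
$$\exists z\,\bigl[I(z,y)\wedge\forall j\,
\bigl((z)_j=y\vee\neg P(x,(z)_j)\bigr)\bigr].$$
It is thus $\Sigma^1_m(a)$, and so it is a one-one projection of some
$\Pi^1_{m-1}(a)$ relation $Q(x,y,\beta)$. Then $A$ is a one-one
projection of $P(x,y)\wedge Q(x,y,\beta)$, the witness being the pair
$(y,\beta)$. This completes the induction.

Take $m=k$. To remove the parameter, append to the witness a real
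required to lie in $\{a\}$. This requirement is $\Pi^1_{k-1}$.
\end{proof}

\begin{theorem}\label{thm:B}
In Case B, $\Card_k=\Max^{\Sigma^1_k}$. Hence
$K_{\card,k}\eqct K^{\Sigma^1_k}_{\max}$ and
$K_{\Delta\card,k}\eqct K^{\Sigma^1_k}_{\clk}$.
\end{theorem}

\begin{proof}
One inclusion is \eqref{eq:incl}. For $F\in\Max^{\Sigma^1_k}$, write the
relation $j<F(p)$ as a one-one projection of a $\PP_k$ relation
$P(p,j,\alpha)$. The set of pairs $\langle j,\alpha\rangle$ with
$P(p,j,\alpha)$ has $F(p)$ elements, and is infinite if $F(p)=\infty$.
Conclude by \eqref{eq:card} and Prop.~\ref{p:clk}.
\end{proof}

\subsection{Characterization of the cardinal system in Case C}

Recall that the set of constructible reals is $\Sigma^1_2$. By
Shoenfield's theorem, $\Pi^1_2$ formulas are absolute for $L$
\cite[\S8F]{Mos}. So $\Lambda_3$ consists of the relations
$\exists y\in L\ Q(e,y)$ with $Q\in\Pi^1_2$.

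\begin{lemma}\label{l:cover}
Assume that there are only countably many constructible reals, and let
$k\geq3$. If $Q\in\PP_k$, then the relation $\exists y\in L\ Q(e,y)$ is
in $\Lambda_k$. Moreover $\Lambda_k\subseteq\Delta^1_k$.
\end{lemma}

\begin{proof}
Let $\Cov(z)$ be the $\Pi^1_2$ statement that every constructible real is
one of the $(z)_j$. By hypothesis it has a solution. Put
$$\Theta(e,z)\iff\exists j\,\bigl((z)_j\in L\wedge Q(e,(z)_j)\bigr).$$
Then
$$\exists y\in L\ Q(e,y)\iff\forall z\,(\Cov(z)\to\Theta(e,z))
\iff\exists z\,(\Cov(z)\wedge\Theta(e,z)).$$
If $k\geq4$, then $\Theta$ and the middle formula are $\Pi^1_{k-1}$. This
proves the first assertion, and the second is trivial. If $k=3$, the
first assertion was noted above. In that case $\Theta$ is $\Delta^1_3$,
and the two equivalences give $\Lambda_3\subseteq\Delta^1_3$.
\end{proof}

\begin{theorem}\label{thm:C}
In Case C, $\Max^{\Lambda_k}\subseteq\Card_k$, and each member of
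$\Card_k$ has an extension in $\Max^{\Lambda_k}$. Hence
$K_{\card,k}\eqct K^{\Lambda_k}_{\max}$ and
$K_{\Delta\card,k}\eqct K^{\Lambda_k}_{\clk}$.
\end{theorem}

\begin{proof}
\emph{Extensions.} Let $P\in\PP_k$, and put $F^*(p)=\card(P_p\cap L)$. If
$P_p$ is finite, then $P_p\subseteq L$ by Fact~\ref{f:isolated} and
$(H_k)$. So $F^*$ extends $p\mapsto\card(P_p)$. Also,
$$j<F^*(p)\iff\exists y\in L\ P^\#(p,j+1,y).$$
By Lemma~\ref{l:cover}, $F^*\in\Max^{\Lambda_k}$.

\emph{Inclusion.} Let $F\in\Max^{\Lambda_k}$. If $k\geq4$, let $P_p$ be
the set of constant reals with value less than $F(p)$. Then $P\in\PP_k$
and $\card(P_p)=F(p)$.

If $k=3$, apply Thm.~\ref{thm:B} inside $L$. We get a $\Pi^1_2$ formula
$P$ such that $F(p)$ is the cardinal of $P_p$ computed in $L$. By
absoluteness, $F(p)=\card(P_p\cap L)$. By the Kond\^o--Addison theorem,
the relation $y\in L$ is a one-one projection of a $\Pi^1_1$ relation
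$B(y,z)$. The set $\{\langle y,z\rangle:P(p,y)\wedge B(y,z)\}$ is
$\Pi^1_2$ uniformly in $p$, and is in bijection with $P_p\cap L$. So
$F\in\Card_3$.

The statements on complexities follow from Fact~\ref{f:ext} and
Prop.~\ref{p:clk}.
\end{proof}

\section{Index representations at type $k$}\label{s:index}

For a binary relation $E$, let $\ind(E)$ be its number of classes if $E$
is symmetric and transitive and has finitely many classes. Otherwise
$\ind(E)$ is undefined. The empty relation has index $0$.

\begin{definition}
$\Ind_k$ is the family of functions $p\mapsto\ind(W_{\Phi_p})$, where
$(\Phi_p)$ is a computable family of maps $D_k^2\to D_k$. The
complexities of $\Ind_k$ and $\Delta\Ind_k$ are $K_{\ind,k}$ and
$K_{\Delta\ind,k}$.
\end{definition}

An equivalence relation can merge all the witnesses of a statement into
one class. So no uniqueness is needed here, and the following theorem
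holds in ZFC.

\begin{theorem}\label{thm:index}
For $k\geq1$, we have $\Ind_k=\Max^{\Sigma^1_k}$ and
$\Delta\Ind_k=\Clk^{\Sigma^1_k}$. So these families are self-enumerated,
$K_{\ind,k}\eqct K^{\Sigma^1_k}_{\max}$ and
$K_{\Delta\ind,k}\eqct K^{\Sigma^1_k}_{\clk}$.
\end{theorem}

\begin{proof}
By Prop.~\ref{p:transfer}, $\Ind_k$ consists of the functions
$F(p)=\ind(E_p)$ with $E\subseteq\words\times\Baire^2$ in $\PP_k$.

For such an $F$, we have $j<F(p)$ exactly when $E_p$ is not symmetric, or
is not transitive, or there are $j+1$ reals, each related to itself and
no two related to each other. Since $E\in\Delta^1_k$, this condition is
$\Sigma^1_k$.

Conversely, suppose $j<F(p)\iff\exists\alpha\,P(p,j,\alpha)$ with
$P\in\PP_k$. Let $E_p$ relate $\langle j,\alpha\rangle$ to
$\langle j',\beta\rangle$ when $j=j'$ and both $P(p,j,\alpha)$ and
$P(p,j,\beta)$ hold. Then $E\in\PP_k$, and $E_p$ has exactly one class
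for each $j<F(p)$.

The assertion about differences follows from Prop.~\ref{p:clk}.
\end{proof}

\section{Functional representations at type $k$}\label{s:church}

For a continuous $\Psi:[D_k\to D_k]\to[D_k\to D_k]$, let $\Ch(\Psi)=n$ if
$\Psi(f)$ is the $n$-th iterate of $f$ for every $f$. It is undefined if
there is no such $n$. Let $\Ch_k$ be the family of functions
$p\mapsto\Ch(\Psi_p)$ with $(\Psi_p)$ a computable family. The usual
enumeration of the computable elements of an effective Scott domain shows
that $\Ch_k$ is self-enumerated. The complexities of $\Ch_k$ and
$\Delta\Ch_k$ are $K_{\Ch,k}$ and $K_{\Delta\Ch,k}$.

The argument of \cite[\S10]{FG}, evaluation at the successor, carries
over unchanged.

\begin{theorem}\label{thm:church}
For every $k$, we have $K_{\Ch,k}\eqct K_{\Delta\Ch,k}\eqct K$.
\end{theorem}

\begin{proof}
Let $k\geq1$ and $s(x)=\lambda z.\,x(z)+1$. If $\Psi$ is the $n$-th
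iterator, then $\Psi(s)(0_k)(0_{k-1})=n$. For $k=0$, use $s(x)=x+1$ and
$\Psi(s)(0)$. Thus $n$ is unique, and every member of $\Ch_k$ or
$\Delta\Ch_k$ has a partial recursive extension.

Conversely, let $\varphi$ be partial recursive. Let $\Psi_p$ be the
$\varphi(p)$-th iterator if $\varphi(p)$ is defined, and the least
element otherwise. This family is computable, and
$\Ch(\Psi_p)=\varphi(p)$. Apply Fact~\ref{f:ext}.
\end{proof}

Thms.~\ref{thm:A}, \ref{thm:B}, \ref{thm:C}, \ref{thm:index} and
\ref{thm:church} together give Thms.~\ref{thm:main} and
\ref{thm:families}.

\section{The hierarchies and their independence from ZFC}\label{s:hier}

\begin{proof}[Proof of Thm.~\ref{thm:hier}]
Since $\Sigma^0_1\subseteq\PP_k$, equation \eqref{eq:card} shows that
$\Card_0\subseteq\Card_k$. By Thm.~\ref{thm:church} and \cite{FG},
$$K_{\Ch,k}\eqct K\supct K_{\card,0}\geqct K_{\card,k}.$$
In all cases, $K_{\ind,k}\supct K_{\Delta\ind,k}$ by
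Thm.~\ref{thm:index} and point 2 of Prop.~\ref{p:compare}. With
Thm.~\ref{thm:main}, this proves (B).

In Case A, point 3 of Prop.~\ref{p:compare} gives
$K^{\Pi^1_k}\supct K^{\Pi^1_k}_{\min}\eqct K^{\Sigma^1_k}_{\max}$. This
proves (A).

In Case C, the set $S_{\Lambda_k}$ is $\Delta^1_k$ by
Lemma~\ref{l:cover}. Points 2 and 4 of Prop.~\ref{p:compare} give
$$K^{\Lambda_k}_{\max}\supct K^{\Lambda_k}_{\clk}\supct
K^{S_{\Lambda_k}}\supct K^{\Sigma^1_k}_{\max}.$$
This proves (C).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:indep}]
1. Under PD or $V=L$, each type $k\geq1$ falls under Case A or Case B. So
the complexities of any one type are linearly preordered, and all the
Church complexities equal $K$ up to a constant. It remains to show that
$K_{\Delta\ind,k}\supct K_{\card,k+1}$ for every $k\geq0$.

Let $A=\emptyset''$ if $k=0$, and $A=S_{\Sigma^1_k}$ otherwise. Then
$K_{\Delta\ind,k}\geqct K^A$, by \cite{FG} or by point 2 of
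Prop.~\ref{p:compare}. The set $A$ is $\Delta^1_{k+1}$. By
Thm.~\ref{thm:main} and point 4 of Prop.~\ref{p:compare},
$K^A\supct K_{\card,k+1}$.

2. L\'evy's extension is $L[G]$, where $G$ is generic for the finite
partial maps from $\omega$ to $\omega_1^L$. In it, the constructible
reals form a countable set. The forcing is homogeneous, so every ordinal
definable real is constructible \cite{Levy}. Thus $(H_k)$ and pattern (C)
hold for all $k\geq3$. For these $k$,
$$K_{\card,k+1}\eqct K^{\Pi^1_k}_{\max}\eqct K^{\Sigma^1_k}_{\min}
\qquad\mbox{and}\qquad K_{\ind,k}\eqct K^{\Sigma^1_k}_{\max}.$$
These are incomparable by point 1 of Prop.~\ref{p:compare}.

3. Kanovei \& Lyubetsky \cite[Thm.~1.1]{KL} construct, for each
$n\geq3$, a generic extension $L[a]$ of $L$ by a real $a$ in which
\begin{itemize}
\item $\omega_1=\omega_2^L$;
\item $\{a\}$ is $\Pi^1_n$;
\item every $\Sigma^1_n$ set of integers is constructible.
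\end{itemize}
In this model, $(H_k)$ holds for $3\leq k\leq n$, and $(L_k)$ holds for
$k>n$. So types $3,\dots,n$ have pattern (C), and all higher types have
pattern (B). Types 0, 1 and 2 have patterns (C), (A) and (B).

4. At each type $k\geq3$, pattern (B) holds in $L$ and pattern (C) holds
in L\'evy's extension.
\end{proof}

\section{Conclusion}

The five-term hierarchy of \cite{FG} is the first member of a sequence of
hierarchies, one for each finite type, which runs through the whole
analytical hierarchy. The Church and index complexities are determined in
ZFC at every type. The position of the cardinal complexities depends on
whether existential statements have unique witnesses. ZFC settles this
position up to type 2 and, if consistent, at no higher type.

We do not claim that Cases A, B and C are exhaustive for $k\geq3$. Two
questions remain. Can a fourth pattern occur at some type? Is pattern (A)
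at type 3, obtained here from determinacy, consistent relative to ZFC
alone?

\begin{thebibliography}{99}
\small

\bibitem{AS} J.~P.~Aguilera and C.~B.~Switzer.
Reflection properties of ordinals in generic extensions.
arXiv:2311.12533, 2023.

\bibitem{BDC} V.~Becher, S.~Daicz and G.~Chaitin.
A highly random number.
In \emph{Combinatorics, Computability and Logic}, Springer, 2001, 55--68.

\bibitem{Berger} U.~Berger.
Total sets and objects in domain theory.
\emph{Ann. Pure Appl. Logic} 60 (1993), 91--117.

\bibitem{Ershov} Yu.~L.~Ershov.
Model $\mathbb C$ of partial continuous functionals.
In \emph{Logic Colloquium 76}, North-Holland, 1977, 455--467.

\bibitem{FG} M.~Ferbus-Zanda and S.~Grigorieff.
Kolmogorov complexity and set theoretical representations of integers, I.
arXiv:0801.0353, 2008.

\bibitem{FGmax} M.~Ferbus-Zanda and S.~Grigorieff.
Kolmogorov complexities $K_{\max}$, $K_{\min}$ on computable partially
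ordered sets. \emph{Theoret. Comput. Sci.} 352 (2006), 159--180.
arXiv:0801.0351.

\bibitem{HN} G.~Hjorth and A.~Nies.
Randomness via effective descriptive set theory.
\emph{J. London Math. Soc.} 75 (2007), 495--508.

\bibitem{KL} V.~Kanovei and V.~Lyubetsky.
Definable minimal collapse functions at arbitrary projective levels.
\emph{J. Symbolic Logic} 84 (2019), 266--289. arXiv:1707.07320.

\bibitem{Kleene} S.~C.~Kleene.
Countable functionals.
In \emph{Constructivity in Mathematics}, North-Holland, 1959, 81--100.

\bibitem{Kreisel} G.~Kreisel.
Interpretation of analysis by means of constructive functionals of finite
types. In \emph{Constructivity in Mathematics}, North-Holland, 1959,
101--128.

\bibitem{Levy} A.~L\'evy.
Definability in axiomatic set theory I.
In \emph{Logic, Methodology and Philosophy of Science}, North-Holland,
1965, 127--151.

\bibitem{Mos} Y.~N.~Moschovakis.
\emph{Descriptive Set Theory}. Second edition, Amer. Math. Soc., 2009.

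\bibitem{Normann} D.~Normann.
\emph{Recursion on the Countable Functionals}.
Lecture Notes in Mathematics 811, Springer, 1980.

\end{thebibliography}
\end{document}
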